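# Certifying Counterfactually Invariant Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph and an observational distribution are compatible with many structural causal models, and a predictor is known to be counterfactually invariant (CI) only if it is CI in all of them. We determine these predictors exactly. The result covers every acyclic graph with hidden confounders, every intervention and conditioning set, and mixed discrete and continuous variables. We work with models whose conditional densities are bounded, and assume that the data come from one whose densities are also bounded away from zero. The criterion is an explicit system of linear equations, or equivalently the vanishing of one kernel penalty, and it is stable under estimation error. Neither injectivity of the continuous mechanisms nor approximate knowledge of the true model certifies any further predictor. For finite state spaces, the best certified predictor solves a linear program of size polynomial in the probability table.

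## 1 Introduction

Many requirements on learned predictors concern events that did not happen. A credit decision is counterfactually fair if its distribution would have been the same had a protected attribute been different (Kusner et al., 2017). A text classifier passes a stress test if changing an irrelevant feature would not have changed its output (Veitch et al., 2021). Both are instances of counterfactual invariance. Whether a predictor is CI depends on the structural causal model (SCM) behind the data, but a learner usually has at most the causal graph and observational samples.

Quinzan et al. (2022) showed that this information is sometimes enough. Under conditions that include a valid adjustment set and injective mechanisms, they derive CI from a conditional independence, which they enforce with a kernel penalty. Their criterion is sufficient, and it does not apply when hidden confounding leaves no adjustment set. It raises a general question: *exactly which predictors do the graph and the observational distribution prove to be CI?*

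Identification theory does not settle this question. Its completeness theorems decide whether one formula works for all distributions and all mechanisms. A predictor, however, is trained on one distribution, and it can be tuned so that unidentified quantities cancel. We therefore need every linear relation satisfied by the counterfactual laws compatible with that distribution. These laws generally form a nonconvex set with no known explicit description. We show that its linear relations can nevertheless be written down.

## 2 Problem setting and related work

### 2.1 Preliminaries and terminology

A causal graph $\mathcal G$ consists of a DAG on $V=\{1,\dots,n\}$, numbered in topological order, and a family $\mathcal E$ of subsets of $V$. Each $e\in\mathcal E$ is the set of children of one hidden confounder.

Node $v$ takes values in a Borel subset $\mathcal X_v$ of a Euclidean space. This set carries a reference probability measure $\lambda_v$ that is not a point mass, and that is uniform if $\mathcal X_v$ is finite. We write $\mathcal X_B$ and $\lambda_B$ for products, and omit the subscript $V$. All functions are Borel. A function is *centered* in an argument from $\mathcal X_v$ if its $\lambda_v$-integral over that argument is zero for all values of the other arguments.

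**Definition 2.1 (SCM).** An SCM $\mathcal S$ on $\mathcal G$ has standard Borel confounders $U=(U_e)_{e\in\mathcal E}$ and private noises $Z_v\sim\mathrm{Unif}[0,1)$, all mutually independent, and equations

$$X_v=F_v(X_{\mathrm{pa}(v)},U_{(v)},Z_v),\qquad U_{(v)}=(U_e)_{e\ni v}.$$

It is *regular with bound $b$* if $F_v(p,u,Z_v)$ has a $\lambda_v$-density $k_v(\cdot\mid p,u)\le b$ for all $v,p,u$. It is *positive* if, in addition, all $k_v\ge\delta$ for some $\delta>0$.

**Observational distribution.** A law $P$ on $\mathcal X$ is *positive* if it is the law of $X$ in some positive SCM on $\mathcal G$. An SCM on $\mathcal G$ is *compatible* if it is regular and $X\sim P$. Compatible SCMs need not be positive.

**Counterfactuals.** Fix a nonempty set $A\subseteq V$ of intervened nodes and a conditioning set $W\subseteq V$. They may overlap. Draw $X'_A\sim\lambda_A$ independently of $(U,Z)$, and compute the other coordinates of $X'$ from the same equations and the same $(U,Z)$. We write $\nu_{\mathcal S}$ for the law of $(X,X')$.

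**Predictors.** A predictor is a Markov kernel $K(dy\mid x)$ from $\mathcal X$ to a Euclidean space. It may be deterministic, and it may ignore any coordinates, such as the prediction target. Its output under the intervention $A\leftarrow a$ is $\hat Y_a$.

**Definition 2.2 (Certified predictor).** A predictor is *CI in $\mathcal S$* if the law of $(\hat Y_a,X_W)$ is the same for $\lambda_A$-almost every $a$. It is *certified* if it is CI in every compatible SCM.

This is the notion of CI of Quinzan et al. (2022), up to null sets of interventions. For a finite signed measure $\nu$ on $\mathcal X\times\mathcal X$, let $\nu^K$ be the image of $\nu(dx,dx')K(dy\mid x')$ under $(x,x',y)\mapsto(y,x_W,x'_A)$. Let $\bar\nu^K$ be its marginal on $(y,x_W)$, and put

$$\Delta_K(\nu)=\nu^K-\bar\nu^K\otimes\lambda_A.\tag{1}$$

Then $K$ is CI in $\mathcal S$ if and only if $\Delta_K(\nu_{\mathcal S})=0$. We measure violations by the total variation norm $\mathrm{gap}_{\mathcal S}(K)=\|\Delta_K(\nu_{\mathcal S})\|$.

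### 2.2 Related work and contributions

Besides Quinzan et al. (2022), the closest works are Veitch et al. (2021) and Fawkes and Evans (2023). The former derive necessary conditional independences in two graphs. The latter prove that distributional CI is equivalent to a conditional independence when the conditioning set is a valid adjustment set, and give negative results in several other cases.

Complete identification algorithms (Shpitser and Pearl, 2006, 2007; Correa et al., 2021) quantify over all observational distributions. So does the state-level notion of Chen and Darwiche (2025), subject to declared constraints. At a fixed discrete distribution, one can bound a given counterfactual quantity (Balke and Pearl, 1994; Wu et al., 2019; Zhang et al., 2022; Duarte et al., 2024; Rho et al., 2025). Sharp bounds generally require a nonconvex polynomial program. Bellot (2026) characterizes when a linear program suffices, for graphs with at most two confounders per component. Our question is for which predictors all the bounds collapse to zero. We show that this is an explicit linear problem in every graph.

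We use several known ideas:

- The factors $q_B$ below are due to Tian and Pearl (2002). Intrinsic sets and heads come from nested Markov models (Evans and Richardson, 2019; Richardson et al., 2023).
- Coordinates indexed by connected sets appear in Drton and Richardson (2008).
- Our perturbations adapt the parity constructions of Shpitser and Pearl (2006) and the approach of Evans (2018). Evans found all equality constraints on discrete *observational* laws. We instead hold that law fixed and vary the counterfactual law.
- The separation of conditional laws from their couplings is developed for unconfounded graphs by de Lara (2025).

**Contributions.** We give a necessary and sufficient criterion for certification (Theorem 3.2). To our knowledge, it is the first for general graphs and conditioning sets. From it we obtain a kernel penalty whose zeros are exactly the certified predictors (Corollary 3.3), a guarantee under estimation error (Theorem 3.4), and an efficient optimal learner for finite state spaces (Theorem 3.5).

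## 3 Certified counterfactually invariant prediction

### 3.1 Necessary and sufficient criterion for counterfactual invariance

We first expand counterfactual laws in suitable coordinates. We then change coordinates so that $P$ fixes some of them, and let the others range freely.

**Graph terminology.** Write $v\leftrightarrow v'$ if some $e\in\mathcal E$ contains both nodes. The words *connected* and *component* always refer to the graph that these edges induce on a set of nodes. Put $\mathrm{pa}(C)=\bigcup_{v\in C}\mathrm{pa}(v)$. The *head* of $C$ is $H(C)=C\setminus\mathrm{pa}(C)$. The *intrinsic sets* form the smallest family that contains the components of $V$ and, with each member $C$ and each $h\in H(C)$, the components of $C\setminus\{h\}$.

**What the data determine.** In a regular SCM, let

$$q_B(x)=\mathbb E\prod_{v\in B}k_v(x_v\mid x_{\mathrm{pa}(v)},U_{(v)}).\tag{2}$$

For intrinsic $C$, the function $q_C$ is computed from the density of $P$ by integration and division (Lemma A.2). With $E_h$ denoting integration over $x_h$, put

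$$m_C=\prod_{h\in H(C)}(I-E_h)\,q_C.\tag{3}$$

This function is *head-centered*: it is bounded, depends only on $x_{C\cup\mathrm{pa}(C)}$, and is centered in $x_h$ for each $h\in H(C)$.

**Patterns and arrays.** A *record* $(v,p,s)$ stands for the statement that node $v$ responds to the parent configuration $p$ with the *value* $s$. A *pattern* $\sigma$ is a set of records with at most two per node, where two records at one node have different parent configurations. We list such a pair in lexicographic order of these configurations. The *support* of $\sigma$ is the set of nodes that occur in it, and $\sigma_B$ consists of its records at nodes in $B$. A pattern is *simple* if no node has two records. For example,

$$\omega_B(x)=\{(v,x_{\mathrm{pa}(v)},x_v):v\in B\}$$

is simple.

An *array* $\theta$ assigns to each nonempty connected set $C$ a bounded function $\theta_C$ on the patterns with support $C$, centered in the value of each record. For any pattern, put $\theta(\sigma)=\prod_C\theta_C(\sigma_C)$, where $C$ runs over the components of its support. In particular, $\theta(\emptyset)=1$.

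Define a reference law $\Lambda$ for $(x,x')$ node by node. Call $v$ *tied* if $v\notin A$ and $x_{\mathrm{pa}(v)}=x'_{\mathrm{pa}(v)}$. At a tied node, draw one common value $x_v=x'_v$ from $\lambda_v$. At any other node, draw the two values independently from $\lambda_v$. Then $\omega=\omega_V(x)\cup\omega_{V\setminus A}(x')$ is almost surely a pattern, and each array defines a signed density

$$D_\theta(x,x')=\sum_{\sigma\subseteq\omega}\theta(\sigma).\tag{4}$$

**A change of coordinates.** For each node, fix a set $S_v$ with $0<\lambda_v(S_v)<1$, and put $\psi_v=\mathbf 1_{S_v}-\lambda_v(S_v)$. This function is centered and bounded away from zero.

Let $C$ be intrinsic and let $\sigma=\{(v,p_v,s_v):v\in C\}$ be simple. We read off a point $\bar x(\sigma)\in\mathcal X_{C\cup\mathrm{pa}(C)}$. For $h\in H(C)$, take $\bar x_h=s_h$. For $i\in\mathrm{pa}(C)$, take the $i$-th coordinate of $p_v$, where $v$ is the first child of $i$ in $C$. For $v\in C\setminus H(C)$, put $\rho_v(\sigma)=\psi_v(s_v)/\psi_v(\bar x_v)$. Define a restriction and a lift by

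$$(R_Ct)(x)=t(\omega_C(x)),\qquad (L_Cr)(\sigma)=r(\bar x(\sigma))\prod_{v\in C\setminus H(C)}\rho_v(\sigma).\tag{5}$$

The lift is zero on patterns that are not simple. If $C$ is not intrinsic, set $R_C$, $L_C$ and $m_C$ to zero. Operators without a subscript act on each $C$ separately.

The *transform* of an array $\theta$ is the array $\tau$ given by

$$\tau_C(\sigma)=\sum_{H(C)\subseteq B\subseteq C}\theta(\sigma_B)\prod_{v\in C\setminus B}\rho_v(\sigma)\tag{6}$$

when $C$ is intrinsic and $\sigma$ is simple, and by $\tau_C(\sigma)=\theta_C(\sigma)$ otherwise. This triangular system has a unique solution $\theta=\Theta(\tau)$. In the new coordinates, agreement with $P$ becomes the set of uncoupled linear equations $R_C\tau_C=m_C$ (Lemma A.3). Since $R_CL_C=I$ for intrinsic $C$, we can list all their solutions.

**Definition 3.1 (Signed models).** For each array $t$, let

$$\nu_t=D_{\Theta(t+L(m-Rt))}\,\Lambda.\tag{7}$$

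These signed measures are computed from $\mathcal G$ and $P$ without fitting any hidden variables.

Two more terms are needed. Two SCMs are *$\varepsilon$-close* if their exogenous variables can be coupled so that, on an event of probability at least $1-\varepsilon$, every node has the same response function $F_v(\cdot,U_{(v)},Z_v)$ in both. An SCM is *injective* if, at every node with atomless $\lambda_v$, each map $F_v(p,u,\cdot)$ is injective off a null set.

**Theorem 3.2.** *Let $\mathcal G$, $A$ and $W$ be arbitrary, and let $P$ be positive. For every predictor $K$, the following are equivalent.*

1. *$K$ is certified.*
2. *$\Delta_K(\nu_t)=0$ for every array $t$.*
3. *For some positive compatible $\mathcal S_0$ and some $\varepsilon>0$, $K$ is CI in every compatible SCM that is $\varepsilon$-close to $\mathcal S_0$.*
4. *$K$ is CI in every compatible injective SCM.*

The proof is in Appendix A. The equations in (2) of the theorem are linear in $K$. By (3), knowing a positive SCM up to an arbitrarily small error certifies no more predictors than knowing $\mathcal G$ and $P$. Injectivity is known not to identify counterfactuals in general (Nasr-Esfahany and Kiciman, 2023). By (4), it certifies no additional predictor either.

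**Assumptions.** We assume neither faithfulness nor genericity. Without hidden confounders, $P$ is positive exactly when it is Markov to $\mathcal G$ and has a density bounded between positive constants. Every SCM generating $P$ is then regular after an immaterial change on null sets. For finite state spaces, every SCM is regular. Mixing each mechanism with a little uniform noise shows that positive laws are then dense among all laws generated on $\mathcal G$. In the remaining cases, regularity prevents an intervention from moving a variable into a null set, about which the data say nothing.

### 3.2 Example use-cases of the criterion

The calculations are in Appendix C. In the first two examples, $P$ is positive and the predictor reads $X_1$ and $X_2$.

**Certification without an adjustment set.** Take $A\to X_1\to X_2$ with $A\leftrightarrow X_2$, and $W=\{A,X_1\}$. There is no valid adjustment set for the effect of $W$ on the predictor. Nevertheless, a predictor is certified if and only if $\hat Y\perp X_1\mid A$. It may be strongly correlated with $A$.

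**A constraint on interactions.** Take $A\to X_1$, with separate confounders for $A\leftrightarrow X_2$ and $X_1\leftrightarrow X_2$, and $W=\emptyset$. A predictor is certified if and only if, for each output event $O$, there are functions $f_1,f_2$ with

$$K(O\mid x_1,x_2)=f_1(x_1)+f_2(x_2)\ \text{ a.e.},\qquad \mathbb E[f_1(X_1)\mid A]\ \text{ constant}.$$

Let $\phi(X_1)$ be a nonconstant feature independent of $A$. Then $\phi(X_1)$ is certified, and so are $X_2$ and a coin flip between the two. The pair $(\phi(X_1),X_2)$ is not certified, even when all three observed variables are independent.

**Full support does not replace positivity.** There is a finite instrumental-variable distribution of full support with a certified predictor that violates condition (2) of Theorem 3.2.

### 3.3 A complete kernel penalty

Countably many arrays suffice. Fix a countable generating algebra on each $\mathcal X_v$. A *box* of patterns with support $C$ prescribes the number of records at each node, and confines every value and every parent coordinate to a set from the relevant algebra. Let $\Pi$ be the operator that centers a function in the value of every record. Let $\mathcal D$ be the countable set of arrays in which each $t_C$ is zero or is $\Pi$ applied to the indicator of a box. For summable weights $\pi_t>0$, define

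$$\Psi(K)=\sum_{t\in\mathcal D}\pi_t\iint e^{-|z-z'|^2}\,\Delta_K(\nu_t)(dz)\,\Delta_K(\nu_t)(dz').\tag{8}$$

Each term is the Hilbert–Schmidt independence criterion (Gretton et al., 2005) between the intervention and the pair of prediction and context, evaluated in a signed model.

**Corollary 3.3.** *If $P$ is positive, then $\Psi(K)\ge0$, with equality if and only if $K$ is certified.*

In practice, the functions $m_C$ are estimated. The next result shows that the estimates need not be consistent with any single distribution.

**Theorem 3.4.** *Let $P$ be positive. Let $\hat m_C$ be any head-centered functions, and let $\hat\Psi$ be the penalty built from them. If $\hat\Psi(K)=0$, then every compatible SCM with bound $b$ satisfies*

$$\mathrm{gap}_{\mathcal S}(K)\le c\sum_{C\text{ intrinsic}}\|\hat m_C-m_C\|_{L^1(\lambda)}.$$

*The constant $c$ depends only on $\mathcal G$, $b$, the numbers $\lambda_v(S_v)$, and $\max_C\|\hat m_C\|_\infty$.*

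The bound is uniform in $K$, so the same data may be used to estimate $m_C$ and to train the predictor.

### 3.4 Learning certified predictors

One can use $\Psi$ in place of the penalty of Quinzan et al. (2022), since $\Lambda$ can be simulated and the densities in (7) can be evaluated pointwise. For finite state spaces, the constrained problem can be solved exactly. View $K$ as a matrix with rows indexed by $\mathcal X$ and columns indexed by the outputs. Its risk is the expectation of a fixed loss of $(X,\hat Y)$.

**Theorem 3.5.** *Let $P$ be positive, let $N=|\mathcal X|<\infty$, and let the output set $\mathcal Y$ be finite.*

*(a) With $N^{O(1)}$ arithmetic operations, one can compute from $(\mathcal G,A,W,P)$ a matrix $M$ such that $K$ is certified if and only if $MK=0$. Hence a certified predictor of least risk, with any prescribed set of inputs, solves a linear program of size polynomial in $N|\mathcal Y|$.*

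*(b) There is a constant $c$, independent of $K$, such that*

$$c^{-1}\|MK\|_\infty\le\sup_{\mathcal S\text{ compatible}}\mathrm{gap}_{\mathcal S}(K)\le c\,\|MK\|_\infty.$$

*(c) Given $r$ i.i.d. samples, let $\hat M$ be the plug-in matrix, and put $\varepsilon_r=\sqrt{(\log r)/r}$. Minimize empirical risk subject to $\|\hat MK\|_\infty\le\varepsilon_r$. With probability tending to one, both the worst-case gap and the excess risk over the best certified predictor are $O(\varepsilon_r)$.*

The proofs for Sections 3.3 and 3.4 are in Appendix B.

## 4 Discussion and future work

We have characterized the predictors whose counterfactual invariance follows from a causal graph and a positive observational distribution. The inequalities that make counterfactual bounds difficult play no part in the answer. Theorem 3.2 also shows that an assumption about the mechanisms can certify more only if it excludes arbitrarily small compatible perturbations of each positive model that it allows.

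Three limitations remain. The density bounds exclude some common models, including linear Gaussian ones. The running time in Theorem 3.5 is polynomial in the probability table, which is exponential in the number of nodes. Finally, for continuous variables, Theorem 3.4 controls invariance but not excess risk, and optimal learning rates remain open.

## References

Balke, A. and Pearl, J. (1994). Counterfactual probabilities: computational methods, bounds and applications. *UAI*.

Bellot, A. (2026). A graphical criterion for linear causal bounds. arXiv:2611.33950.

Chen, Y. and Darwiche, A. (2025). On the granularity of causal effect identifiability. arXiv:2510.16703.

Correa, J., Lee, S., and Bareinboim, E. (2021). Nested counterfactual identification from arbitrary surrogate experiments. *NeurIPS*.

de Lara, L. (2025). Canonical representations of Markovian structural causal models: a framework for counterfactual reasoning. arXiv:2507.16370.

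Drton, M. and Richardson, T. S. (2008). Binary models for marginal independence. *J. R. Stat. Soc. B*, 70.

Duarte, G., Finkelstein, N., Knox, D., Mummolo, J., and Shpitser, I. (2024). An automated approach to causal inference in discrete settings. *JASA*, 119.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Ann. Statist.*, 46.

Evans, R. J. and Richardson, T. S. (2019). Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 25.

Fawkes, J. and Evans, R. J. (2023). Results on counterfactual invariance. arXiv:2307.08519.

Gretton, A., Bousquet, O., Smola, A., and Schölkopf, B. (2005). Measuring statistical dependence with Hilbert–Schmidt norms. *ALT*.

Kusner, M., Loftus, J., Russell, C., and Silva, R. (2017). Counterfactual fairness. *NeurIPS*.

Nasr-Esfahany, A. and Kiciman, E. (2023). Counterfactual (non-)identifiability of learned structural causal models. arXiv:2301.09031.

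Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. *UAI*.

Quinzan, F., Casolo, C., Muandet, K., Luo, Y., and Kilbertus, N. (2022). Learning counterfactually invariant predictors. arXiv:2207.09768.

Rho, S., Zhang, J., and Bareinboim, E. (2025). Partial identification approach to counterfactual fairness assessment. arXiv:2510.00163.

Richardson, T. S., Evans, R. J., Robins, J. M., and Shpitser, I. (2023). Nested Markov properties for acyclic directed mixed graphs. *Ann. Statist.*, 51.

Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.

Shpitser, I. and Pearl, J. (2007). What counterfactuals can be tested. *UAI*.

Tian, J. and Pearl, J. (2002). On the testable implications of causal models with hidden variables. *UAI*.

Veitch, V., D'Amour, A., Yadlowsky, S., and Eisenstein, J. (2021). Counterfactual invariance to spurious correlations in text classification. *NeurIPS*.

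Wu, Y., Zhang, L., and Wu, X. (2019). Counterfactual fairness: unidentification, bound and algorithm. *IJCAI*.

Zhang, J., Tian, J., and Bareinboim, E. (2022). Partial counterfactual identification from observational and experimental data. *ICML*.

# Appendix

## A Proof of Theorem 3.2

### A.1 Overview of the proof techniques

A *query* is a finite sum of products $g(x)f(x')$ of bounded functions. Product functions determine a finite signed measure. Hence $\Delta_K(\nu)=0$ if and only if $\int\Phi\,d\nu=0$ for all queries

$$\Phi(x,x')=g(x_W)\,h(x'_A)\int\varphi(y)K(dy\mid x'),\qquad\int h\,d\lambda_A=0.\tag{9}$$

Theorem 3.2 therefore follows from the next statement.

**Theorem A.1.** *Let $P$ be positive and let $\Phi$ be a query. The following are equivalent.*

*(i) $\int\Phi\,d\nu_{\mathcal S}=0$ for every compatible $\mathcal S$.*

*(ii) $\int\Phi\,d\nu_t=0$ for every array $t$.*

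*(iii) For some positive compatible $\mathcal S_0$ and some $\varepsilon>0$, the equation in (i) holds for all compatible SCMs that are $\varepsilon$-close to $\mathcal S_0$.*

*(iv) The equation in (i) holds for all compatible injective SCMs.*

For sufficiency, we approximate each compatible SCM by signed models. For necessity, we realize small changes of the free coordinates while keeping $P$ exactly fixed, and then extrapolate polynomially.

By Borel isomorphism, we may take $\mathcal X_v\subseteq[0,1)$. A *cell of level $j$* is a dyadic interval of length $2^{-j}$, or a product of such intervals. We can sample from a given conditional density by applying its quantile function to uniform noise.

A *local system* consists of confounders $U$ as in Definition 2.1 and bounded functions $\xi_v(\sigma_v;U_{(v)})$ of one or two records at $v$. These functions must be centered in each value and satisfy $k_v:=1+\xi_v\ge0$ on single records. We call $k_v$ the *densities* of the system, and put $\xi_v(\emptyset)=1$. Different components of a set use disjoint confounders, so $\theta(\sigma)=\mathbb E\prod_v\xi_v(\sigma_v)$ defines an array. Expanding the product gives

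$$D_\theta=\mathbb E\prod_v\ell_v,\qquad \ell_v=\sum_{\sigma_v\subseteq\omega_v}\xi_v(\sigma_v).\tag{10}$$

Here $\ell_v=k_v$ when $\omega$ has one record at $v$. When it has two, $\ell_v$ is a signed joint density whose marginals are given by $k_v$.

### A.2 Identified factors and the change of coordinates

The first part of the next lemma is due to Tian and Pearl (2002).

**Lemma A.2.** *Suppose that the density of $P$ is bounded between positive constants. For intrinsic $C$, the factor $q_C$ is almost everywhere the same in all compatible SCMs. Conversely, in any regular SCM, the functions $m_C$ determine the observational density $q_V$.*

*Proof.* By (2), $q_B$ factors over the components of $B$, and $E_hq_B=q_{B\setminus\{h\}}$ for $h\in H(B)$. Integrating in reverse topological order therefore obtains each $q_{B\cap[1,v]}$ from $q_B$. If $q_B>0$ almost everywhere and $C$ is a component of $B$, then

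$$q_C=\prod_{v\in C}\frac{q_{B\cap[1,v]}}{q_{B\cap[1,v-1]}}.$$

Starting from $q_V$, these operations reach every intrinsic set and preserve positivity.

Conversely, $m_C=\sum_{J\subseteq H(C)}(-1)^{|J|}q_{C\setminus J}$. Removing the elements of $J$ one at a time shows that the components of $C\setminus J$ are intrinsic. So induction on $|C|$ recovers every intrinsic factor, and hence $q_V$. ∎

**Lemma A.3.**

*(a) Equation (6) defines a bijection of arrays. For intrinsic $C$, the operator $R_C$ maps functions centered in every value to head-centered functions, $L_C$ maps in the opposite direction, and $R_CL_C=I$.*

*(b) There are bounded coefficients $c(\sigma,\omega)$, independent of $\tau$, such that*

$$D_{\Theta(\tau)}=\sum_{\sigma\subseteq\omega}c(\sigma,\omega)\,\tau(\sigma).\tag{11}$$

*Their bound depends only on $\mathcal G$ and the numbers $\lambda_v(S_v)$.*

*(c) If $\tau$ is the transform of the array of a local system and $C$ is intrinsic, then $R_C\tau_C$ is the function $m_C$ computed from the densities of that system.*

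*Proof.* (a) In a summand of (6), the value $s_v$ occurs only in $\theta(\sigma_B)$ if $v\in B$, and only in $\psi_v(s_v)$ otherwise. So each summand is centered. The same argument applies to $L_Cr$. The term $B=C$ in (6) is $\theta_C$, and the other terms involve smaller sets, which gives invertibility. A head variable occurs in $\omega_C(x)$ only as the value of its own record, so $R_C$ produces head-centered functions. Finally, on $\omega_C(x)$ we have $\bar x=x_{C\cup\mathrm{pa}(C)}$ and $\rho_v=1$, so $R_CL_C=I$.

(b) We show by induction on the support that $\theta(\sigma)$ is a linear combination of the $\tau(\sigma_B)$, with bounded coefficients. For connected support, solve (6) for $\theta_C$. For disconnected support, multiply the expansions over the components. Subsets of different components have no edge $\leftrightarrow$ between them, so $\prod_i\tau(\sigma_{B_i})=\tau(\sigma_{\cup_iB_i})$. Now substitute into (4).

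(c) We have $q_C(x)=\sum_{B\subseteq C}\theta(\omega_B(x))$. For $h\in H(C)$, the operator $I-E_h$ fixes the terms with $h\in B$ and removes the others. What remains is (6) evaluated at $\omega_C(x)$. ∎

A *selection* is a vector $\tilde x$ obtained by a fixed choice of $x_v$ or $x'_v$ for each $v$. There are $2^n$ such choices.

**Lemma A.4.** *Let $\beta\ge1$, and let $w_v(x_{\le v},x'_{\le v})\ge0$. Suppose that $w_v=1$ when $v$ is tied. Otherwise, suppose that its integrals over $x_v$ alone and over $x'_v$ alone are at most $\beta$. Then every selection satisfies*

$$\int|r(\tilde x)|\prod_vw_v\,d\Lambda\le\beta^n\|r\|_{L^1(\lambda)}.$$

*Proof.* Integrate over $(x_n,x'_n)$ first. The function $r$ sees only one of the two coordinates. Whether or not $n$ is tied, $|r|w_n$ therefore integrates to at most $\beta E_n|r|$, evaluated at the selection of the earlier coordinates. Now use induction. ∎

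In (11), each $m_C$ is evaluated only at selections. Taking $w_v=1$ shows that $\nu_t$ does not depend on the chosen versions of the $m_C$.

**Lemma A.5.** *Fix a query $\Phi$ and an array $t^0$. If $\int\Phi\,d\nu_{t^0+d}=0$ for all $d\in\mathcal D$, then it holds for all arrays $d$. This remains true if the $m_C$ are replaced by any head-centered functions.*

*Proof.* By (7) and (11), the integral is affine in each $d_C$ separately and is continuous under bounded pointwise convergence. We free one $d_C$ at a time. The integral vanishes at $d_C=0$, so it is linear in $d_C$. Consider the bounded functions $\phi$ for which it vanishes at $d_C=\Pi\phi$. They form a vector space that is closed under bounded pointwise limits and contains all indicators of boxes, and hence the constants. Boxes form a generating $\pi$-system. By the monotone class theorem, the space contains every bounded function. ∎

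### A.3 Approximating SCMs by signed models

**Lemma A.6.** *Let $\mathcal S$ be regular with bound $b$. Let $(X^j,X'^j)$ be defined on an extension of its probability space, with $X'^j_A=X'_A$. Suppose that, for every $v$:*

*(a) $|X_v^j-F_v(X^j_{\mathrm{pa}(v)},U_{(v)},Z_v)|\le2^{-j}$ almost surely, and likewise for $X'^j_v$ if $v\notin A$;*

*(b) $Z_v$ is independent of $(U,X^j_{<v},X'^j_{<v})$.*

*Suppose also that, given $U$, each of $X^j$ and $X'^j$ has density at most $b^n$. Then $\mathbb E\Phi(X^j,X'^j)\to\int\Phi\,d\nu_{\mathcal S}$ for every query.*

*Proof.* Suppose that $Y_j\to Y$ in probability in a Polish space, and that all their laws are bounded above by one finite measure $\mu$. Then $\phi(Y_j)\to\phi(Y)$ in $L^1$ for every bounded Borel $\phi$. This follows by approximating $\phi$ in $L^1(\mu)$ by bounded continuous functions.

Apply this fact, inductively in $v$, to $Y_j=(X^j_{\mathrm{pa}(v)},U,Z_v)$ and $\phi=F_v$. It gives $X^j\to X$ in probability. In the same way, $X'^j\to X'$. A further application to each factor $g$ and $f$ of the query proves the claim. ∎

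**Lemma A.7.** *Let $P$ be positive and let $\mathcal S$ be compatible with bound $b$. Build $\hat\nu_t$ from head-centered functions $\hat m_C$. There are arrays $t^j$ such that every query satisfies*

$$\limsup_j\Big|\int\Phi\,d\nu_{\mathcal S}-\int\Phi\,d\hat\nu_{t^j}\Big|\le c\,\|\Phi\|_\infty\sum_{C\text{ intrinsic}}\|\hat m_C-m_C\|_{L^1(\lambda)},$$

*where $c$ depends only on the quantities listed in Theorem 3.4.*

*Proof.* (Smoothing.) Run the two worlds of $\mathcal S$ node by node, with one change. After evaluating $F_v$, replace its output by a fresh draw from $\lambda_v$ conditioned on the level-$j$ cell of that output. By regularity, this cell almost surely has positive measure. Use a common draw if $v$ is tied, and independent draws otherwise. Call the resulting law $\nu^j$.

Given $(p,u)$, the new response has density $k_v^j\le b$, the cell average of $k_v$. Lemma A.6 gives $\int\Phi\,d\nu^j\to\int\Phi\,d\nu_{\mathcal S}$.

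For $p\ne p'$, the two responses have a joint density $\ell_v$. It is constant on products of cells and is bounded for fixed $j$. We set all densities to zero on null cells. Define $\xi_v=k_v^j-1$ on single records, and

$$\xi_v=\ell_v-k_v^j(s\mid p,u)-k_v^j(s'\mid p',u)+1$$

on pairs. This is a local system, and by (10) its array $\theta$ satisfies $\nu^j=D_\theta\Lambda$.

Let $t^j=\tau$ be the transform of $\theta$, and put $r_C=\hat m_C-R_C\tau_C$ for intrinsic $C$. By martingale convergence, $k_v^j(\cdot\mid p,u)\to k_v(\cdot\mid p,u)$ in $L^1(\lambda_v)$. Lemma A.3(c) and bounded convergence then give $\|r_C\|_1\to\|\hat m_C-m_C\|_1$.

(Correction.) Put $\hat\tau=\tau+Lr$, so that $\hat\nu_{t^j}=D_{\Theta(\hat\tau)}\Lambda$. We bound its distance from $\nu^j$ with a constant independent of $j$. Let $w_v=\ell_v+2b+1$ if $\omega$ has two records at $v$, and $w_v=1$ otherwise.

Fix $\sigma\subseteq\omega$. On components of its support where $\sigma$ is simple, the factors of $\tau(\sigma)$ and $\hat\tau(\sigma)$ are bounded uniformly in $j$. They differ only by $L_Cr_C$. On the other components, both have the factors of $\theta$, and the product of these is at most $b^n\,\mathbb E\prod_vw_v$ in absolute value. Telescoping in (11) gives

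$$|D_{\Theta(\hat\tau)}-D_{\Theta(\tau)}|\le c'\,\Big(\mathbb E\prod_vw_v\Big)\sum_{C\text{ intrinsic}}\ \sum_{\tilde x}|r_C(\tilde x)|,$$

where $\tilde x$ runs over the selections. For each value of $U$, Lemma A.4 applies with $\beta=3b+1$. Thus $\|\hat\nu_{t^j}-\nu^j\|\le c\sum_C\|r_C\|_1$, and the claim follows. ∎

### A.4 Realizing the free coordinates

We first vary the coupling between the two responses of a node. We then vary the confounders.

**Lemma A.8.** *Fix confounders and bounded densities $k_v\ge\delta>0$. Suppose that $\int\Phi\,d\nu_{\mathcal S}=0$ for every SCM with these confounders and densities. Then $\int\Phi D_\theta\,d\Lambda=0$ for the array of every local system with the same confounders and densities.*

*Proof.* On pairs of records, write

$$\ell_v=k_v(s\mid p,u)\,k_v(s'\mid p',u)+\eta_v.$$

The local systems in question correspond to the bounded functions $\eta_v$ that are symmetric in the two records and centered in $s$ and $s'$. By (10), the integral $J(\eta_1,\dots,\eta_n)$ is affine in each $\eta_v$ and is continuous under bounded pointwise convergence.

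First take $\eta_v=\phi_v(p,s,u)\phi_v(p',s',u)$, where $\phi_v$ is centered in $s$ and $|\phi_v|\le\delta$. Then $D_\theta\Lambda$ is a probability measure. Define an SCM $\mathcal S_j$ as follows. The private noise of $v$ encodes a fair sign $\beta_v$ and an independent uniform variable for each level-$j$ cell of $\mathcal X_{\mathrm{pa}(v)}$. The response to $p$ is sampled from $k_v+\beta_v\phi_v$, using the uniform variable of the cell of $p$.

This SCM has densities $k_v$. Responses to parent configurations in different cells have joint density $\ell_v$. So $\nu_{\mathcal S_j}$ and $D_\theta\Lambda$ agree on the set where, at every node, the two parent configurations are equal or lie in different cells. These sets increase to the whole space. Hence $\nu_{\mathcal S_j}\to D_\theta\Lambda$ in total variation, and $J=0$.

Now free one $\eta_v$ at a time. Since $\phi_v=0$ was allowed, $J$ is linear in $\eta_v$. By scaling and polarization, it vanishes at

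$$\phi(p,s,u)\tilde\phi(p',s',u)+\tilde\phi(p,s,u)\phi(p',s',u)$$

for all bounded centered $\phi,\tilde\phi$. It therefore vanishes at the centered symmetrization of each indicator of a rectangle in $(p,s,p',s',u)$. The monotone class theorem extends this to all bounded functions, and hence to every $\eta_v$. ∎

**Lemma A.9.** *Let $\mathcal S_0$ be positive, with confounders $U$ and densities $k_v$. Let $\xi^0_v$ equal $k_v-1$ on single records and zero on pairs, and let $\tau^0$ be the transform of its array. For $d\in\mathcal D$, put*

$$\theta^\alpha=\Theta\big(\tau^0+\alpha(d-LRd)\big).$$

*For all sufficiently small $|\alpha|$, this is the array of a local system with confounders $(U,\tilde U)$, where $\tilde U$ is an independent family of confounders. Its densities converge uniformly to $k_v$ as $\alpha\to0$.*

*Proof.* (An algebra of functions.) Call a function on patterns with support $C$ a *network function* if it is a finite linear combination of functions

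$$\mathbb E\prod_{v\in C}\phi_v(\sigma_v;\tilde U_{(v)}),\tag{12}$$

with bounded $\phi_v$ and any family $\tilde U$ of independent confounders indexed by $\mathcal E$. Taking independent families shows that network functions are closed under products. If a network function is centered, applying $\Pi$ shows that all its factors $\phi_v$ can be taken centered.

Each $\theta^0_C$ is a network function. So are $d_C$, the ratios $\rho_v$, and the indicator of being simple, because each is a product of functions of single $\sigma_v$. The function $R_Cd_C$ is a product of functions of single variables. Each coordinate of $\bar x(\sigma)$ is read from one record, so $L_CR_Cd_C$ is also a network function. By (6) and induction, $\theta^\alpha_C$ is a polynomial in $\alpha$ whose coefficients are centered network functions.

(Cumulants.) Fix a pattern $\sigma$ with support $V$. Take commuting symbols $\mathsf z_v$ with $\mathsf z_v^2=0$, write $\mathsf z^B=\prod_{v\in B}\mathsf z_v$, and put

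$$\Gamma^\alpha=\sum_{B\subseteq V}\theta^\alpha(\sigma_B)\mathsf z^B,\qquad\log\Gamma^\alpha=\sum_{B\ne\emptyset}\kappa_B^\alpha(\sigma_B)\mathsf z^B.$$

The logarithm is a finite series. Its coefficient $\kappa_B^\alpha$ is a linear combination of products of $\theta^\alpha$ over partitions of $B$. It is therefore again a polynomial in $\alpha$ with centered network functions as coefficients.

If $B$ is disconnected, set $\mathsf z_v=0$ outside $B$. Then $\Gamma^\alpha$ factors over the components of $B$, and its logarithm has no term $\mathsf z^B$. So $\kappa_B^\alpha=0$. It follows that

$$\log\Gamma^\alpha-\log\Gamma^0=\sum_i a_i(\alpha)\,N_i\,\mathsf z^{C_i}.$$

In this finite sum, $C_i$ is connected, $a_i$ is a polynomial with $a_i(0)=0$, and $N_i$ has the form (12) on $C_i$, with centered factors $\phi_{i,v}$ and confounders $\tilde U^i$. The representation is the same for all $\sigma$. Exponentiating gives

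$$\Gamma^\alpha=\Gamma^0\prod_i\big(1+a_i(\alpha)N_i\mathsf z^{C_i}\big).\tag{13}$$

(Realization.) Take the families $\tilde U^i$ independent of each other and of $U$. For each $i$, choose a spanning tree of $C_i$ and place an independent fair sign on each of its edges. Append each sign to a confounder shared by the endpoints of that edge. Let $\beta_{i,v}$ be the product of the signs on the tree edges at $v$. Choose numbers $a_{i,v}$, $v\in C_i$, of equal absolute value and with product $a_i(\alpha)$. Put

$$\zeta_{i,v}=a_{i,v}\,\beta_{i,v}\,\phi_{i,v}(\sigma_v;\tilde U^i_{(v)})\quad(v\in C_i),\qquad\zeta_{i,v}=0\quad(v\notin C_i).$$

Every nonempty proper subset of $C_i$ contains exactly one endpoint of some tree edge. The product of the $\zeta_{i,v}$ over such a subset therefore has mean zero. Over all of $C_i$, the signs cancel. Thus

$$\mathbb E\prod_v(1+\mathsf z_v\zeta_{i,v})=1+a_i(\alpha)N_i\mathsf z^{C_i}.$$

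Set $\xi_v^\alpha=\xi_v^0+\sum_i\zeta_{i,v}$. Since $\mathsf z_v^2=0$,

$$1+\mathsf z_v\xi_v^\alpha=(1+\mathsf z_v\xi_v^0)\prod_i(1+\mathsf z_v\zeta_{i,v}).$$

Independence and (13) give $\mathbb E\prod_v(1+\mathsf z_v\xi_v^\alpha)=\Gamma^\alpha$. Comparing coefficients shows that $\xi^\alpha$ has array $\theta^\alpha$. Each $\zeta_{i,v}$ is centered and tends to zero uniformly as $\alpha\to0$. So the densities converge uniformly to $k_v$, and are positive for small $|\alpha|$. ∎

### A.5 Proof of Theorem A.1

Clearly (i) implies (iii) and (iv). Lemma A.7 with $\hat m=m$ shows that (ii) implies (i).

**(iii) implies (ii).** Assume $\varepsilon\le1$ and put $\gamma=\varepsilon/(2n)$. Let $\mathcal S_0$ have confounders $U$ and densities $k_v\ge\delta$.

We first claim that $\int\Phi\,d\nu_{\mathcal S}=0$ for every compatible $\mathcal S$ that has confounders $(U,\tilde U)$ and densities with $|\tilde k_v-k_v|\le\gamma\delta$. For such an SCM, $k_v+(\tilde k_v-k_v)/\gamma$ is a probability density. For $\mu\in[0,1]$, define $\mathcal S^\mu$ by letting each node choose privately among three mechanisms:

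- its mechanism in $\mathcal S$, with probability $\mu$;
- its mechanism in $\mathcal S_0$, with probability $(1-\mu)(1-\gamma)$;
- a mechanism with density $k_v+(\tilde k_v-k_v)/\gamma$, with probability $(1-\mu)\gamma$.

The densities of $\mathcal S^\mu$ are $\tilde k_v$, so it is compatible. For $\mu\le\gamma$, it is $\varepsilon$-close to $\mathcal S_0$. The polynomial $\mu\mapsto\int\Phi\,d\nu_{\mathcal S^\mu}$ thus vanishes on $[0,\gamma]$. It therefore vanishes at $\mu=1$, which proves the claim.

Now take $\tau^0$ from Lemma A.9. By Lemma A.3(c), we may use the version $m=R\tau^0$. For $d\in\mathcal D$, equation (7) then gives $\nu_{\tau^0+\alpha d}=D_{\theta^\alpha}\Lambda$.

For small $|\alpha|$, Lemma A.9 realizes $\theta^\alpha$ by a local system whose densities lie within $\gamma\delta$ of $k_v$. Since $R(d-LRd)=0$, Lemmas A.3(c) and A.2 show that these densities generate exactly $P$. The claim and Lemma A.8 now yield

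$$\int\Phi\,d\nu_{\tau^0+\alpha d}=0.$$

The left side is a polynomial in $\alpha$, so it also vanishes at $\alpha=1$. Lemma A.5 gives (ii).

**(iv) implies (i).** Let $\mathcal S$ be compatible, and consider a node with atomless $\lambda_v$. For fixed $(p,u)$, the map

$$T(z)=\lfloor2^jF_v(p,u,z)\rfloor+z$$

is injective on $[0,1)$. So $T(Z_v)$ has a continuous distribution function $G$, and $G(T(Z_v))$ is uniform. The countably many intervals on which $G$ is constant have probability zero. Hence $G\circ T$ is injective off a null set.

Let $Q$ be the quantile function of $k_v(\cdot\mid p,u)\lambda_v$. It is strictly increasing, because this law is atomless. Put $F_v^j=Q\circ G\circ T$, with a fixed default value on the null set where this leaves $\mathcal X_v$. This mechanism is jointly measurable, is injective off a null set, and has density $k_v$.

On the event $\lfloor2^jF_v\rfloor=i$, the number $G(T(Z_v))$ almost surely lies strictly between $\Pr(F_v<i2^{-j})$ and $\Pr(F_v<(i+1)2^{-j})$. Therefore $|F_v^j-F_v|\le2^{-j}$ almost surely.

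Making this replacement at every such node gives compatible injective SCMs $\mathcal S_j$. By Lemma A.6, $\int\Phi\,d\nu_{\mathcal S}=\lim_j\int\Phi\,d\nu_{\mathcal S_j}=0$. ∎

## B Proofs for the penalty and for learning

**Proof of Corollary 3.3.** The arrays in $\mathcal D$ are uniformly bounded, so (8) converges. By Fourier inversion, each double integral is the squared modulus of the Fourier transform of $\Delta_K(\nu_t)$, integrated against a Gaussian density. It is nonnegative, and it vanishes only if $\Delta_K(\nu_t)=0$. Apply Lemma A.5 with $t^0=0$ to the queries (9), and then apply Theorem 3.2. ∎

**Proof of Theorem 3.4.** The same argument gives $\Delta_K(\hat\nu_t)=0$ for every array $t$. Let $\chi(y,w,a)$ be a finite linear combination of indicators of rectangles, with $|\chi|\le1$. The function

$$\Phi(x,x')=\int\Big[\chi(y,x_W,x'_A)-\int\chi(y,x_W,a)\,\lambda_A(da)\Big]K(dy\mid x')$$

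is a query with $|\Phi|\le2$, and $\int\Phi\,d\nu=\int\chi\,d\Delta_K(\nu)$ for every $\nu$. Apply Lemma A.7. The supremum over such $\chi$ is the total variation norm. ∎

**Proof of Theorem 3.5.** (a) Note that $2^n\le N$. The intrinsic sets and the functions $m_C$ are computed with $N^{O(1)}$ operations, as in Lemma A.2. There are at most $N^2$ pairs $(x,x')$, and each $\omega$ has at most $4^n\le N^2$ subpatterns. So the recursion in Lemma A.3(b) computes all coefficients in (11) with $N^{O(1)}$ operations.

Write $t_C=\Pi\tilde t_C$, and treat the entries of $\tilde t_C$ as indeterminates. At a given pattern, $t_C+L_C(m_C-R_Ct_C)$ is an affine form with at most $3|\mathcal X_C|^2$ terms. Multiplying over the components of a support gives at most $3^nN^2\le N^4$ terms. Thus the whole table $\nu_t$ can be expanded into at most $N^8$ terms. Moreover,

$$\Delta_K(\nu_t)(y,w,a)=\sum_{x,x'}\nu_t(x,x')\,\mathbf 1[x_W=w]\,\big(\mathbf 1[x'_A=a]-\lambda_A(a)\big)\,K(y\mid x').$$

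This vanishes for every $t$ exactly when the coefficient of every monomial vanishes. Let $M$ have one row for each $w$, each $a$, and each monomial that occurs formally in the expansion. Theorem 3.2 gives the stated equivalence. The risk, the constraints defining a Markov kernel, and restrictions on the inputs are all linear in $K$.

(b) Both $\|MK\|_\infty$ and $\sup_{\mathcal S}\|\Delta_K(\nu_{\mathcal S})\|$ are finite seminorms on the space of real matrices $K$. By Theorem A.1, they have the same null space. They are therefore equivalent norms on the finite-dimensional quotient.

(c) Fix the formulas of Lemma A.2, and average out any arguments outside $C\cup\mathrm{pa}(C)$. The entries of $M$ are then rational functions of the probability table, with no poles near $P$. Hence $\hat M-M=O_P(r^{-1/2})$. Empirical risk also approximates risk within $O_P(r^{-1/2})$, uniformly in $K$.

With probability tending to one, an optimal certified predictor is therefore feasible, and every feasible predictor has $\|MK\|_\infty\le2\varepsilon_r$. The first fact bounds the excess risk. The second, with (b), bounds the gap. ∎

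## C Details of the examples

We first show that the $x'$-marginal of $D_\theta\Lambda$ has $\lambda$-density

$$\sum_{B\subseteq V\setminus A}\theta(\omega_B(x')).\tag{14}$$

Generate $\Lambda$ by drawing $x'\sim\lambda$ first, and then $x$ node by node. Each subpattern of $\omega$ is uniquely of the form $\omega_B(x')\cup\omega_{B'}(x)$, where $B\subseteq V\setminus A$ and $B'$ consists of untied nodes. If $B'\ne\emptyset$, let $v=\max B'$. The corresponding term does not involve later coordinates of $x$, and it is centered in $x_v$. It therefore integrates to zero, which proves (14).

**Certification without an adjustment set.** For $f=\int\varphi\,dK$, put $\bar f(a,x_1)=\mathbb E[f\mid A=a,X_1=x_1]$. Write $A'$ for the intervention value. In a compatible SCM, the confounder is independent of $(A',X_1,X'_1)$ given $A$. Hence

$$\mathbb E[f(X')\mid A,A',X_1,X_1']=\bar f(A,X_1').$$

If $\hat Y\perp X_1\mid A$, the right side depends only on $A$, and all queries (9) have mean zero.

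Conversely, let $K$ be certified. Apply Lemma A.8 to a positive compatible SCM, with $\eta_1=\psi_A(a)\psi_A(a')\phi(x_1)\phi(x_1')$ for a bounded centered $\phi$, and subtract the case $\eta_1=0$. Take $h=\psi_A$ in (9). Since $g$ is arbitrary, for almost every $(a,x_1)$ we get

$$\phi(x_1)\,\Big(\int\phi\,\bar f(a,\cdot)\,d\lambda_1\Big)\int_{a'\ne a}\psi_A(a')^2\,\lambda_A(da')=0.$$

The last factor is positive. Letting $\phi$ run over the centered indicators of a countable generating algebra shows that $\bar f(a,\cdot)$ is almost everywhere constant. This is the stated independence.

**A constraint on interactions.** The sets $\{X_1\}$ and $\{X_2\}$ are intrinsic, while the connected set $\{X_1,X_2\}$ is not. By (14), the $x'$-density of $\nu_t$ is

$$p(x_1\mid a)+p(x_2)-1+t(a,x_1,x_2),$$

where $p$ denotes observational densities and $t$ is any bounded function centered in $x_1$ and $x_2$. Take $h=\psi_A$ in (9). Varying $t$ forces $(I-E_1)(I-E_2)f=0$ almost everywhere, which says that $f$ is additive. For additive $f$, the term $t$ drops out. The remaining condition is that $\mathbb E[f_1(X_1)\mid A]$ is constant.

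**Full support does not replace positivity.** Take $J\to A\to X$ with $A\leftrightarrow X$, and $W=\emptyset$. Let $J$ be uniform on $\{0,1\}^2$. Let the potential outcomes $X_{a=0}$ and $X_{a=1}$ be independent fair bits that form the confounder. When $J=(i,j)$, set $A=i$ if $X_{a=i}=j$, and otherwise set $A$ by a fair coin.

Given $J=(i,j)$, the four values of $(A,X)$ have probabilities $1/2,1/4,1/8,1/8$, with $1/2$ at $(i,j)$. So $P$ has full support. As in the instrumental inequality of Pearl (1995), every compatible SCM satisfies

$$\Pr(X_{a=i}=j)\ge P\big(A=i,X=j\mid J=(i,j)\big)=\tfrac12$$

for all $i,j$. Both potential outcomes are therefore fair bits, and $\hat Y=X$ is certified. But $\{X\}$ is not intrinsic, so by (14) its law in the signed models can vary with $a$. Condition (2) of Theorem 3.2 thus fails for this certified predictor.
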